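\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\textsc{Sharp convergence of internal to boundary null controls for the degenerate heat equation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
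We study the equation $u_t-(x^\alpha u_x)_x=h\chi_{\omega_\ep}$ on $(0,1)$, where $0\le\alpha<2$ and $\omega_\ep$ is an interval shrinking to one endpoint, possibly the degenerate one. For $L^2$ initial data, every $L^2$ boundary null control is a strong limit of normalized internal null controls, and the internal controls of minimal norm converge to the boundary control of minimal norm. The limit is a Dirichlet control, except at a strongly degenerate endpoint, where it is a flux. The error between the minimal-norm controls has exact order $\int_{\omega_\ep}x^{-\alpha/2}dx$ for data outside a closed hyperplane, and the minimal cost has an explicit two-term expansion. We also prove the convergence statements, without a rate, for $\sum_i\partial_i(x_i^{\alpha_i}\partial_i)$, $0\le\alpha_i<2$, on a cube controlled from any open part of one face.
\end{abstract}

\section{Introduction and statement of the main results}\label{intro}

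Fix $T>0$, $\alpha\in[0,2)$ and an endpoint $b\in\{0,1\}$. For $\ep\in(0,1/2]$, write
\[
Q:=(0,T)\times(0,1),\qquad \omega_\ep:=\{x\in(0,1):|x-b|<\ep\},\qquad Q_\ep:=(0,T)\times\omega_\ep .
\]
We compare the internal control problem
\begin{equation}\label{dcp}
\begin{cases}
u_{\ep t}-(x^\alpha u_{\ep x})_x=h_\ep\chi_{\omega_\ep}&\text{in }Q,\\
\cT_0u_\ep=\cT_1u_\ep=0&\text{in }(0,T),\\
u_\ep(0)=u_0&\text{in }(0,1),
\end{cases}
\end{equation}
with the boundary control problem
\begin{equation}\label{bcp}
\begin{cases}
u_t-(x^\alpha u_x)_x=0&\text{in }Q,\\
\cT_bu=g,\quad \cT_{1-b}u=0&\text{in }(0,T),\\
u(0)=u_0&\text{in }(0,1).
\end{cases}
\end{equation}
Here $\cT_1u=u|_{x=1}$, while $\cT_0u=u|_{x=0}$ in the \textbf{weakly degenerate} case $\alpha<1$ and $\cT_0u=-(x^\alpha u_x)|_{x=0}$ in the \textbf{strongly degenerate} case $\alpha\ge1$. A function $h_\ep\in L^2(Q_\ep)$, or $g\in L^2(0,T)$, is a \emph{null control} if the corresponding state vanishes at time $T$.

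The passage from internal to boundary controls goes back to Fabre \cite{Fabre}, for the wave equation. Chaves-Silva, Puel and Santos \cite{CPS} treated the heat equation, and Letrouit \cite{Letrouit} studied intervals shrinking to an interior point. The work closest to ours is that of Ara\'ujo, Demarque and Viana \cite{ADV}. For $b=1$ and $u_0\in H^1_\alpha$, they use Carleman weights to construct one particular family of null controls of \eqref{dcp}, and show that a subsequence converges weakly to some null control of \eqref{bcp}. They leave open the problem on the square and the case $b=0$ \cite[Sections 5.2 and 5.3]{ADV}.

Much is known about the controllability of the limit problems themselves. Dirichlet controls at a weakly degenerate endpoint were obtained in \cite{Gueye,CMVweak}, controls at $x=1$ for the strongly degenerate equation are studied in \cite{CMVstrong}, and weighted Neumann controls at the degenerate endpoint in \cite{GL}. Hern\'andez-Santamar\'ia, Majumdar and de Teresa \cite{HMT} proved boundary null controllability for degenerate equations on the square. Our subject is the singular limit: which boundary controls it produces, what happens to the controls of minimal norm, and how fast. To our knowledge, the rate and the expansion of the cost given below are new even for the classical heat equation $\alpha=0$.

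\begin{defn}[Weighted spaces]\label{spaces}
As in \cite{ACF}, $H^1_\alpha$ consists of the functions $u\in L^2(0,1)$, locally absolutely continuous in $(0,1]$, with $x^{\alpha/2}u_x\in L^2(0,1)$, $u(1)=0$ and, if $\alpha<1$, $u(0)=0$. The operator $Au=-(x^\alpha u_x)_x$, with domain $H^2_\alpha:=\{u\in H^1_\alpha: x^\alpha u_x\in H^1(0,1)\}$, is positive and self-adjoint, with compact resolvent. For $\theta\in\R$, let $X^\theta$ be the completion of the span of its eigenfunctions for the norm $\|A^\theta u\|_{L^2}$, and put
\[
\cX^\theta:=L^2(0,T;X^\theta)\cap C([0,T];X^{\theta-1/2}).
\]
\end{defn}

To the controlled endpoint we attach the trace $\cB$ dual to $\cT_b$, a stationary profile $\psi$ and an index $\nu$:
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|ccc}
 & \cB z&\psi(x)&\nu\\ \hline
b=1&-z_x(1)&\int_x^1s^{-\alpha}ds&1/2\\
b=0,\ \alpha<1&(x^\alpha z_x)(0)&x^{1-\alpha}/(1-\alpha)&(1-\alpha)/(2-\alpha)\\
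b=0,\ \alpha\ge1&z(0)&1&(\alpha-1)/(2-\alpha)
\end{array}
\]

\begin{defn}\label{transp}
Let $u_0\in L^2(0,1)$. The solution of \eqref{dcp} is the usual mild solution in $C([0,T];L^2(0,1))$. A \emph{solution by transposition} of \eqref{bcp} is a continuous function $u$ from $[0,T]$ into some $X^\theta$ such that, whenever $Az=\lambda z$,
\[
\langle u(t),z\rangle=e^{-\lambda t}\langle u_0,z\rangle+\int_0^te^{-\lambda(t-s)}g(s)\,\cB z\,ds,\qquad 0\le t\le T.
\]
\end{defn}

The normalization of the controls and the intrinsic width of $\omega_\ep$ are given by
\[
m_\ep:=\|\psi\|_{L^2(\omega_\ep)},\qquad \psi_\ep:=m_\ep^{-1}\psi|_{\omega_\ep},\qquad \ell=\ell_\ep:=\int_{\omega_\ep}x^{-\alpha/2}dx .
\]
Thus $\ell_\ep\sim\ep$ if $b=1$, and $\ell_\ep=\frac2{2-\alpha}\ep^{1-\alpha/2}$ if $b=0$. Finally, let $\zeta_1<\zeta_2<\cdots$ be the positive zeros of $J_\nu I_\nu'-J_\nu'I_\nu$, where $J_\nu$ and $I_\nu$ are the Bessel and modified Bessel functions, and set
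\[
\kappa:=\sum_{k\ge1}\zeta_k^{-2},\qquad \beta:=\frac1{4(\nu+2)}.
\]

\begin{thm}\label{main}
Let $\alpha\in[0,2)$, $b\in\{0,1\}$, $T>0$ and $u_0\in L^2(0,1)$. Problems \eqref{dcp} and \eqref{bcp} have unique null controls of minimal $L^2$ norm, $h_\ep^*$ and $g^*$, and $g^*$ is continuous on $[0,T)$. Write $\cN(T):=\|g^*\|^2_{L^2(0,T)}$.
\begin{enumerate}[(a)]
\item For every null control $g$ of \eqref{bcp}, there are null controls $h_\ep$ of \eqref{dcp} such that
\begin{equation}\label{conv}
\|m_\ep h_\ep-g\psi_\ep\|_{L^2(Q_\ep)}\to0\quad\text{as }\ep\to0.
\end{equation}
For any such family and any $\theta<(1-\nu)/2$, we have $u_\ep\to u$ strongly in $\cX^\theta$ and $h_\ep\chi_{\omega_\ep}\to g\cB$ strongly in $L^2(0,T;X^{\theta-1})$. One may take $\theta=0$ if $b=1$ or $\alpha<3/2$.
\item There is a nonzero bounded linear functional $\sigma_T$ on $L^2(0,1)$ such that $\cN'(T)=-\sigma_T(u_0)^2$ and, as $\ep\to0$,
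\begin{equation}\label{rate}
\|m_\ep h^*_\ep-g^*\psi_\ep\|_{L^2(Q_\ep)}=\sqrt{\kappa+\beta}\;|\sigma_T(u_0)|\,\ell_\ep+O\big(\ell_\ep^2\|u_0\|_{L^2}\big).
\end{equation}
\item As $\ep\to0$,
\begin{equation}\label{cost}
m_\ep^2\|h_\ep^*\|^2_{L^2(Q_\ep)}=\cN(T)+\big(\kappa\,\cN'(T)-\beta\,g^*(0)^2\big)\ell_\ep^2+O\big(\ell_\ep^4\|u_0\|_{L^2}^2\big).
\end{equation}
\end{enumerate}
The implied constants depend only on $\alpha$, $b$ and $T$.
\end{thm}

\begin{rem}
For $b=1$ and $\theta=0$, part (a) gives strong convergence of the states in $L^2(Q)$ and of the controls in the dual of $L^2(0,T;H^2_\alpha)$. It therefore contains the main theorem of \cite{ADV}; the regularity of $u_\ep$ stated there for $u_0\in H^1_\alpha$ holds for any $L^2$ source \cite{ACF}. By (b), the minimal-norm controls converge at the rate $\ell_\ep$, and this rate is exact unless $u_0\in\ker\sigma_T$.
\end{rem}

\begin{rem}
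By (c), for $u_0\ne0$ the norm of $h_\ep^*$ grows like $\ep^{-3/2}$, $\ep^{\alpha-3/2}$ and $\ep^{-1/2}$ in the three rows of the table, respectively. The term $\kappa\ell_\ep^2\cN'(T)$ acts as an extension of the control time by $\kappa\ell_\ep^2$. For the classical heat equation, the $\zeta_k$ are the positive roots of $\tan\zeta=\tanh\zeta$, and
\[
\frac{\ep^3}{3}\|h_\ep^*\|^2_{L^2(Q_\ep)}=\cN(T)+\Big(\kappa\,\cN'(T)-\frac{g^*(0)^2}{10}\Big)\ep^2+O(\ep^4),\qquad\kappa\approx0.121.
\]
\end{rem}

Our second result concerns the cube $\Omega=(0,1)\times\Omega'$, where $\Omega'=(0,1)^{d-1}$. Take $\alpha_1=\alpha$ and $\alpha_2,\dots,\alpha_d\in[0,2)$. Let $A_i$ be the operator of Definition \ref{spaces} with exponent $\alpha_i$, acting in the variable $x_i$. Put $A=A_1$, $A'=A_2+\dots+A_d$ and $\cA=A+A'$; the sums are the self-adjoint operators diagonalized by the products of eigenfunctions. Given a nonempty open set $\Gamma\subset\Omega'$, the internal problem is
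\[
u_{\ep t}+\cA u_\ep=h_\ep\chi_{\omega_\ep\times\Gamma},\qquad h_\ep\in L^2(Q_\ep),\quad Q_\ep:=(0,T)\times\omega_\ep\times\Gamma .
\]
The boundary problem has $\cT_bu=g\chi_\Gamma$ on the face $\{x_1=b\}$, with $g\in L^2((0,T)\times\Gamma)$, and homogeneous conditions on the other faces. Definition \ref{transp} is applied to the eigenfunctions of $\cA$, with $g\,\cB z$ integrated over $\Gamma$. The norm of $X^\theta$ is now $\|A^\theta u\|_{L^2(\Omega)}$.

\begin{thm}\label{cube}
In this setting, let $b\in\{0,1\}$, $T>0$ and $u_0\in L^2(\Omega)$. Both problems have unique null controls of minimal norm, $h_\ep^*$ and $g^*$, and Theorem \ref{main}(a) holds. Moreover,
\[
\sup_{\|u_0\|_{L^2(\Omega)}\le1}\|m_\ep h_\ep^*-g^*\psi_\ep\|_{L^2(Q_\ep)}\to0\quad\text{as }\ep\to0.
\]
\end{thm}

Theorems \ref{main} and \ref{cube} answer the two questions of \cite{ADV} recalled above.

The bound on the cost, uniform in $\ep$, is obtained with established tools. We combine the moment method \cite{FR} with the Lebeau--Robbiano strategy \cite{LR}, as in \cite{BBGO,HMT}, using the telescoping argument of Miller \cite{Miller}. The rate needs a different argument, because the eigenfunctions are close to multiples of $\psi$ on $\omega_\ep$ only for eigenvalues well below $\ell_\ep^{-2}$. We apply the classical spectral factorization to an entire function attached to $\omega_\ep$. This yields a multiplier of norm one on the imaginary axis, which turns $g^*$ into an approximation of $m_\ep h^*_\ep$ with error $O(\ell_\ep^2)$. The poles of the multiplier contribute very little, since the Laplace transform of the time-reversed control, continued to $(0,\infty)$, decays like $e^{-c\sqrt p}$ on the positive axis.

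Section \ref{pre} collects the spectral estimates, the factorization and the properties of $g^*$. Section \ref{internal} deals with the internal controls, and Section \ref{proofs} proves both theorems. Section \ref{open} lists open questions. The constants $\kappa$ and $\beta$ are computed in Appendix \ref{app}.

\section{Preliminaries}\label{pre}

The letters $C,c$ denote positive constants that may depend on the exponents, $b$, $T$, $\theta$ and $\Gamma$, but on nothing else. Data and controls are real. We use freely the basic theory of entire functions \cite{Levin} and of Hardy spaces \cite{Garnett}.

\subsection{Eigenfunctions near the endpoint}

Put $\delta=1-\alpha/2$ and $\nu_0=|1-\alpha|/(2-\alpha)$, and let $j_n$ be the positive zeros of $J_{\nu_0}$. By \cite{Gueye} and \cite[Proposition 2.4]{CMVstrong}, the eigenvalues of $A$ and an orthonormal basis of eigenfunctions are
\[
\lambda_n=\delta^2j_n^2,\qquad \Phi_n(x)=\frac{\sqrt{2\delta}}{|J'_{\nu_0}(j_n)|}\,x^{(1-\alpha)/2}J_{\nu_0}(j_nx^\delta),\qquad n\ge1.
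\]
Since $j_{n+1}-j_n\to\pi$ and $|J_{\nu_0}'(j_n)|\asymp n^{-1/2}$, we have
\begin{equation}\label{gap}
\sqrt{\lambda_{n+1}}-\sqrt{\lambda_n}\asymp1,\qquad\lambda_n\asymp n^2,\qquad|\cB\Phi_n|\asymp n^{\nu+1/2}.
\end{equation}

For $p\in\C$, let $\phi(\cdot,p)$ solve $-(x^\alpha\phi_x)_x=p\phi$ with $\cT_b\phi=0$ and $\cB\phi=1$. If $b=1$, this is a regular Cauchy problem. If $b=0$,
\begin{equation}\label{bessel}
\phi(x,p)=\psi(x)\,\mathcal J\big(\sqrt p\,x^\delta/\delta\big),\qquad
\mathcal J(z):=\sum_{j\ge0}\frac{(-1)^jz^{2j}}{4^j\,j!\,(\nu+1)_j},
\end{equation}
where $\mathcal J$ is the multiple of $z^{-\nu}J_\nu(z)$ with $\mathcal J(0)=1$. In all cases $\phi(\cdot,0)=\psi$ and $\phi_n:=\phi(\cdot,\lambda_n)=\Phi_n/\cB\Phi_n$.

Let $U=L^2(\omega_\ep;\C)$, and write $f_1\cdot f_2=\int_{\omega_\ep}f_1f_2\,dx$, \emph{without} complex conjugation. The function
\[
v(p):=m_\ep^{-1}\phi(\cdot,p)|_{\omega_\ep}\in U
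\]
is entire, with $v(0)=\psi_\ep$ and $\overline{v(p)}=v(\bar p)$.

\begin{lem}\label{lemv}
For $p\in\C$ and $\lambda\ge0$:
\begin{enumerate}[(a)]
\item $\|v(p)\|\le e^{2\ell\sqrt{|p|}}$;
\item $c(1+\lambda)^{-(\nu+1)/2}\le\|v(\lambda)\|\le1$;
\item $\|v'(0)\|\le2\ell^2$, $\ \|v(\lambda)-\psi_\ep\|\le C\ell^2\lambda$ and $\|v(\lambda)-\psi_\ep-\lambda v'(0)\|\le C\ell^4\lambda^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $\phi(x,p)=\sum_j(-p)^jw_j(x)$, so that $w_0=\psi$. We claim that
\begin{equation}\label{wj}
0\le w_j\le\frac{(2\ell_\ep)^{2j}}{(2j)!}\,\psi\quad\text{in }\omega_\ep .
\end{equation}
For $b=0$, use \eqref{bessel} and $4^jj!(\nu+1)_j\ge4^jj!(1/2)_j=(2j)!$. For $b=1$, we have $w_{j+1}(x)=\int_x^1s^{-\alpha}\int_s^1w_j(r)\,dr\,ds$. As $\psi$ decreases and $s^{-\alpha}\le4$ on $[1/2,1]$, induction gives $w_j(x)\le\psi(x)4^j(1-x)^{2j}/(2j)!$, and $1-x\le\ep\le\ell_\ep$. This proves \eqref{wj}, hence (a).

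The upper bound in (b) follows from $|\phi(\cdot,\lambda)|\le\psi$. For $b=0$, this is the inequality $|\mathcal J|\le1$ on $\R$, given by Poisson's integral for $J_\nu$. For $b=1$, the function $(x^\alpha\phi_x)^2+\lambda x^\alpha\phi^2$ has derivative $\alpha\lambda x^{\alpha-1}\phi^2\ge0$ and equals $1$ at $x=1$. Hence $|\phi_x|\le x^{-\alpha}$, and we integrate.

For the lower bound, choose $\ep'\le\ep$ with $\ell_{\ep'}=\min\{\ell_\ep,\frac12(1+\lambda)^{-1/2}\}$. By \eqref{wj}, $\phi(\cdot,\lambda)\ge(2-\cosh1)\psi$ in $\omega_{\ep'}$, so $\|v(\lambda)\|\ge c\,m_{\ep'}/m_\ep$. We conclude because $m_\ep\asymp\ell_\ep^{\nu+1}$ in each row of the table, and $\ell_\ep\le C$.

Finally, \eqref{wj} gives the bound on $v'(0)$ and the rest of (c) for $\ell^2\lambda\le1$. For $\ell^2\lambda\ge1$, use $\|v(\lambda)\|\le1$.
\end{proof}

\subsection{Stability of the states}

In this subsection $d\ge1$. Put $H'=L^2(\Omega')$, with the convention $H'=\R$ and $A'=0$ if $d=1$, and extend the controls by zero outside $\Gamma$. For either problem, the coefficients $u_n(t)=\langle u(t),\phi_n\rangle\in H'$ of the state, with the pairing taken in $x_1$, are
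\begin{equation}\label{modes}
u_n(t)=e^{-t(\lambda_n+A')}u_n(0)+\int_0^te^{-(t-s)(\lambda_n+A')}f_n(s)\,ds .
\end{equation}
Here $f_n=m_\ep h_\ep\cdot v(\lambda_n)$ for the internal problem and $f_n=g$ for the boundary problem.

\begin{lem}\label{stab}
Let $\theta<(1-\nu)/2$. For any $u_0$ and $g$ in $L^2$, the boundary problem has a unique solution, which belongs to $\cX^\theta$. If some controls $h_\ep$, null or not, satisfy \eqref{conv}, then $u_\ep\to u$ in $\cX^\theta$ and $h_\ep\chi_{\omega_\ep}\to g\cB$ in $L^2(0,T;X^{\theta-1})$.
\end{lem}

\begin{proof}
We have $\|u\|_{X^\theta}^2=\sum_n\lambda_n^{2\theta}\|\phi_n\|^{-2}\|u_n\|_{H'}^2$ and $\theta<1/2$. Young's inequality in \eqref{modes} gives
\[
\|u\|_{\cX^\theta}^2\le C\|u_0\|^2+C\sum_n\pi_n\|f_n\|^2_{L^2(0,T;H')},\qquad \pi_n:=\lambda_n^{2\theta-2}\|\phi_n\|^{-2}\asymp n^{4\theta+2\nu-3}.
\]
The sequence $\pi_n$ is summable, so the eigenfunction series of $u$ converges in $\cX^\theta$. The squared norms of $u_\ep-u$ and $h_\ep\chi_{\omega_\ep}-g\cB$ in the stated spaces are at most $C\sum_n\pi_n\|m_\ep h_\ep\cdot v(\lambda_n)-g\|^2$. Now
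\[
m_\ep h_\ep\cdot v(\lambda_n)-g=(m_\ep h_\ep-g\psi_\ep)\cdot v(\lambda_n)+g\,\psi_\ep\cdot(v(\lambda_n)-\psi_\ep).
\]
By Lemma \ref{lemv}, this is bounded in $L^2(0,T;H')$ uniformly in $n$, and tends to zero for each $n$. Dominated convergence ends the proof.
\end{proof}

\subsection{The moment problems}

For the rest of this section, $d=1$. Given a time $\tau>0$ and a real sequence $M=(M_n)$, consider the problems
\begin{equation}\label{mom}
\int_0^\tau y(s)e^{-\lambda_ns}ds=M_n\quad(n\ge1),\qquad\qquad \int_0^\tau K(s)\cdot v(\lambda_n)e^{-\lambda_ns}ds=M_n\quad(n\ge1).
\end{equation}
We call the left-hand sides the \emph{moments} of $y\in L^2(0,\tau)$ and of $K\in L^2(0,\tau;U)$. By \eqref{modes}, $g$ and $h_\ep$ are null controls in time $\tau$ exactly when $y(s)=g(\tau-s)$ and $K(s)=m_\ep h_\ep(\tau-s)$ solve \eqref{mom} with
\begin{equation}\label{Mn}
M_n=-e^{-\lambda_n\tau}\langle u_0,\phi_n\rangle;\qquad\text{note that }|M_n|\le Ce^{-\lambda_n\tau}\|u_0\|.
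\end{equation}
Let $E_\tau\subset L^2(0,\tau)$ and $E_\tau^\ep\subset L^2(0,\tau;U)$ be the closed spans of the functions $e^{-\lambda_ns}$ and $v(\lambda_n)e^{-\lambda_ns}$, respectively.

Under the gap condition in \eqref{gap}, there are real functions $q_n^\tau\in L^2(0,\tau)$ with
\[
\int_0^\tau q_n^\tau(s)e^{-\lambda_ms}ds=\delta_{nm},\qquad\|q_n^\tau\|\le Ce^{C/\tau+C\sqrt{\lambda_n}};
\]
see \cite{CMVweak} or \cite[(1.4)]{CMVbio}. We fix $C_0$ so large that
\begin{equation}\label{bio}
(1+\lambda_n)^{(\nu+1)/2}\|q_n^\tau\|\le Ce^{C/\tau}e^{C_0\sqrt{\lambda_n}},\qquad\text{and set}\qquad [M]:=\sum_n|M_n|e^{C_0\sqrt{\lambda_n}} .
\end{equation}

\begin{lem}\label{lemmom}
If $[M]<\infty$, the problems \eqref{mom} have unique solutions $y\in E_\tau$ and $K\in E^\ep_\tau$. They are the solutions of minimal norm, and $\|y\|+\|K\|\le Ce^{C/\tau}[M]$.
\end{lem}

\begin{proof}
The series $\sum M_nq_n^\tau$ and $\sum M_nq_n^\tau v(\lambda_n)/\|v(\lambda_n)\|^2$ are solutions, and they satisfy the bound by \eqref{bio} and Lemma \ref{lemv}(b). Two functions have the same moments exactly when they have the same orthogonal projection on $E_\tau$, respectively $E_\tau^\ep$. It remains to project.
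\end{proof}

\subsection{A factorization}

The entire function $\rho(p):=v(p)\cdot v(-p)$ is even, with $\rho(0)=1$ and $\rho(p)=\|v(p)\|^2$ for $p\in i\R$.

\begin{lem}\label{zeros}
The zeros of $\rho$ are real and simple. Denote them by $\pm\mu_k$, where $0<\mu_1<\mu_2<\cdots$. Then $\sqrt{\mu_k}\ge k/(4\ell)$, and there are real numbers $\xi_k\ne0$ such that
\begin{gather}
(\lambda+\mu_k)\,v(\lambda)\cdot v(-\mu_k)=\xi_k(\lambda-\mu_k)\,v(\lambda)\cdot v(\mu_k)\qquad(\lambda\in\C),\label{reflect}\\
2\mu_k\rho'(\mu_k)=\xi_k\|v(\mu_k)\|^2+\xi_k^{-1}\|v(-\mu_k)\|^2.\label{rhoprime}
\end{gather}
\end{lem}

\begin{proof}
Let $x_\ep$ be the endpoint of $\omega_\ep$ other than $b$. Green's formula has no contribution from $b$, so
\begin{equation}\label{green}
(\lambda-p)\,v(\lambda)\cdot v(p)=\pm m_\ep^{-2}x_\ep^\alpha\big(\phi(x_\ep,\lambda)\phi_x(x_\ep,p)-\phi_x(x_\ep,\lambda)\phi(x_\ep,p)\big),
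\end{equation}
with a sign depending only on $b$. Hence, for $p\ne0$, we have $\rho(p)=0$ if and only if the Cauchy data of $\phi(\cdot,-p)$ at $x_\ep$ are $\xi$ times those of $\phi(\cdot,p)$, for some $\xi\ne0$. In that case \eqref{green} gives \eqref{reflect} with $(p,\xi)$ in place of $(\mu_k,\xi_k)$. Put $S=v(\bar p)\cdot v(-p)$, and take $\lambda=\bar p$ and $\lambda=-\bar p$:
\[
(\re p)S=-i\xi(\im p)\|v(p)\|^2,\qquad i(\im p)\|v(-p)\|^2=-\xi(\re p)\bar S .
\]
Therefore $(\im p)\big(\|v(-p)\|^2+|\xi|^2\|v(p)\|^2\big)=0$. So $p$ is real, and then $\xi$ is real too.

Differentiating \eqref{reflect} at $\lambda=\mu_k$ and at $\lambda=-\mu_k$, we find
\[
2\mu_k\,v'(\mu_k)\cdot v(-\mu_k)=\xi_k\|v(\mu_k)\|^2,\qquad\|v(-\mu_k)\|^2=-2\mu_k\xi_k\,v'(-\mu_k)\cdot v(\mu_k).
\]
These identities give \eqref{rhoprime}, whose right-hand side is not zero. Finally, $|\rho(p)|\le e^{4\ell\sqrt{|p|}}$, and Jensen's formula on the disc of radius $e\mu_k$ yields $2k\le4\ell\sqrt{e\mu_k}$.
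\end{proof}

Define
\[
W(p):=\prod_k\Big(1+\frac p{\mu_k}\Big),\qquad\Theta:=\frac vW,\qquad\kappa_\ep:=\sum_k\frac1{\mu_k},\qquad\beta_\ep:=-v'(0)\cdot\psi_\ep,\qquad\gamma_\ep:=\kappa_\ep+\beta_\ep .
\]
As $\rho$ has order at most $1/2$, Hadamard's theorem gives $\rho(p)=W(p)W(-p)$. The lower bound on $\mu_k$ and the inequalities $1+\kappa_\ep\lambda\le W(\lambda)\le e^{\kappa_\ep\lambda}$ show that, for $\lambda\ge0$,
\begin{equation}\label{W}
\kappa_\ep\le C\ell^2,\qquad 1\le W(\lambda)\le e^{4\pi\ell\sqrt\lambda},\qquad0\le\frac1{W(\lambda)}-1+\kappa_\ep\lambda\le\kappa_\ep^2\lambda^2 .
\end{equation}
Together with Lemma \ref{lemv}, used separately for $\ell^2\lambda\le1$ and $\ell^2\lambda\ge1$, this implies
\begin{equation}\label{Theta}
\|\Theta'(0)\|\le C\ell^2,\qquad\Theta'(0)\cdot\psi_\ep=-\gamma_\ep,\qquad\|\Theta(\lambda)-\psi_\ep-\lambda\Theta'(0)\|\le C\ell^4\lambda^2 .
\end{equation}
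On $i\R$ we have $\|v(\pm p)\|^2=\rho(p)=|W(p)|^2$, and $|W(p)|\ge1$ for $\re p\ge0$. By Lemma \ref{lemv}(a) and the Phragm\'en--Lindel\"of principle,
\begin{equation}\label{inner}
\|v(\pm p)\|\le|W(p)|\quad\text{for }\re p\ge0,\qquad\text{with equality on }i\R .
\end{equation}
The next lemma is proved in Appendix \ref{app}.

\begin{lem}\label{const}
We have $\kappa_\ep=\kappa\ell^2+O(\ell^4)$ and $\beta_\ep=\beta\ell^2+O(\ell^4)$.
\end{lem}

\subsection{The boundary control of minimal norm}\label{subg}

Let $[M]<\infty$, and let $y\in E_T$ have moments $M$. Write $q_n=q_n^T$. Choose finite sums $y^j=\sum_na_n^je^{-\lambda_ns}$ converging to $y$ in $L^2(0,T)$, with $\|y^j\|\le\|y\|$. Since $a_n^j=\int_0^Ty^jq_n$,
\begin{equation}\label{an}
a_n^j\to a_n:=\int_0^Tyq_n\,ds,\qquad|a_n^j|,\ |a_n|\le C[M]e^{C_0\sqrt{\lambda_n}}.
\end{equation}
Thus $y(s)=\sum_na_ne^{-\lambda_ns}$ on $(0,T)$. We use this formula to extend $y$ to a smooth function on $(0,\infty)$. By \eqref{an}, $y^j\to y$ in $L^2(0,\infty)$ and $\|y\|_{L^2(0,\infty)}\le C[M]$.

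Let $G(p)=\hat y(p)=\int_0^\infty y(s)e^{-ps}ds$ and $D_n=G(\lambda_n)$. Then
\begin{equation}\label{Dn}
D_n-M_n=\int_T^\infty ye^{-\lambda_ns}ds,\qquad|D_n-M_n|\le C[M]e^{-\lambda_nT},\qquad[D]\le C[M].
\end{equation}
Passing to the limit from $y^j$, by dominated convergence, we also get
\begin{equation}\label{norms}
\|y\|^2_{L^2(0,T)}=\sum_na_nM_n,\qquad\|y\|^2_{L^2(0,\infty)}=\sum_na_nD_n .
\end{equation}

We denote by $\HH_+$ and $\HH_-$ the Hardy spaces of the right and left half-planes, scalar or $U$-valued. They are orthogonal complements in $L^2(i\R)$, whose norm is normalized so that the Laplace transform is an isometry from $L^2(0,\infty)$ onto $\HH_+$.

\begin{lem}\label{lemG}
There is a nonzero linear functional $\sigma$ on $\{M:[M]<\infty\}$ such that $|\sigma(M)|\le C[M]$ and
\begin{equation}\label{sigma}
2\sum_n\lambda_na_nD_n=\sigma(M)^2,\qquad2\sum_n\lambda_na_nM_n=\sigma(M)^2-y(T)^2 .
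\end{equation}
Moreover,
\begin{equation}\label{decay}
|G(\mu)|\le C[M]e^{-c\sqrt\mu}\qquad(\mu>0).
\end{equation}
\end{lem}

\begin{proof}
We use the classical description of a span of exponentials by a Blaschke product. Let
\[
B(p)=\prod_n\frac{\lambda_n-p}{\lambda_n+p},\qquad P_n(p)=\frac{B(p)}{B'(\lambda_n)(p-\lambda_n)}\in\HH_+ .
\]
Then $P_n(\lambda_m)=\delta_{nm}$, and $B\HH_+$ is the set of functions in $\HH_+$ that vanish at every $\lambda_m$. Both $G$ and $P_n$ are orthogonal to $B\HH_+$: the first is a limit of combinations of the reproducing kernels $(p+\lambda_m)^{-1}$, and for the second we use $(p-\lambda_n)^{-1}\in\HH_-$. Since $\hat q_n-P_n\in B\HH_+$,
\[
\frac1{\sqrt{2\lambda_n}\,|B'(\lambda_n)|}=\|P_n\|\le\|q_n\|,\qquad a_n=\langle G,\hat q_n\rangle=\langle G,P_n\rangle .
\]
By \eqref{bio} and \eqref{Dn}, the numbers $s_n:=D_n/B'(\lambda_n)$ satisfy $\sum|s_n|\le C[M]$. We define $\sigma(M):=\sum s_n$. The function $G-\sum D_nP_n$ belongs to $B\HH_+$ and is orthogonal to it, so
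\begin{equation}\label{Gformula}
G(p)=\sum_ns_n\frac{B(p)}{p-\lambda_n}.
\end{equation}
Taking the scalar product with $P_n$ gives $a_nD_n=\sum_ms_ns_m/(\lambda_n+\lambda_m)$. Multiply by $2\lambda_n$, sum, and symmetrize in $n,m$: this is the first identity in \eqref{sigma}. The second follows from
\[
2\sum_n\lambda_na_n(D_n-M_n)=-2\int_T^\infty yy'\,ds=y(T)^2.
\]

For $\mu>0$, each factor of $B(\mu)$ has modulus at most $1$, and at most $1/3$ if $\mu\le\lambda_m\le2\mu$. By \eqref{gap}, there are at least $c\sqrt\mu-C$ indices $m$ of the latter kind. Hence
\[
\Big|\frac{B(\mu)}{\mu-\lambda_n}\Big|=\frac1{\mu+\lambda_n}\prod_{m\ne n}\frac{|\lambda_m-\mu|}{\lambda_m+\mu}\le Ce^{-c\sqrt\mu},
\]
and \eqref{decay} follows from \eqref{Gformula}.

Finally, let $y^\circ\in L^2(0,\infty)$ have Laplace transform $P_1$. As $P_1\perp B\HH_+$, it belongs to the closed span of the exponentials in $L^2(0,\infty)$. Its restriction to $(0,T)$ therefore lies in $E_T$, and $y^\circ$ is the extension of this restriction described above. Its moments on $(0,T)$ are $M_n^\circ=\delta_{1n}+O(e^{-\lambda_nT})$. Thus $[M^\circ]<\infty$ and $\sigma(M^\circ)=1/B'(\lambda_1)\neq0$.
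\end{proof}

From now on, $M$ is given by \eqref{Mn} with $\tau=T$, and $\sigma_T(u_0):=\sigma(M)$. By Lemma \ref{lemmom}, $y(s)=g^*(T-s)$ on $(0,T)$. In particular, $g^*$ is continuous on $[0,T)$ and $g^*(0)=y(T)$.

\begin{lem}\label{deriv}
The functional $\sigma_T$ is bounded and nonzero on $L^2(0,1)$. The function $\cN$ is differentiable, and $\cN'(T)=-\sigma_T(u_0)^2$.
\end{lem}

\begin{proof}
Boundedness follows from $[M]\le C\|u_0\|$. The finitely supported sequences are dense for the norm $[\,\cdot\,]$, and each of them comes from some $u_0$. Hence $\sigma_T\ne0$.

Let $|\eta|\le T/4$, and let $y_\eta\in E_{T+\eta}$ have moments $M_ne^{-\lambda_n\eta}$, so that $\cN(T+\eta)=\|y_\eta\|^2$. The moments of $y_\eta-y\in E_{T+\eta}$ are
\[
M_n(e^{-\lambda_n\eta}-1)-\int_T^{T+\eta}ye^{-\lambda_ns}ds=O\big(|\eta|e^{-\lambda_nT/2}\big).
\]
So $\|y_\eta-y\|=O(|\eta|)$ by Lemma \ref{lemmom}. Computing in $L^2(0,T+\eta)$, and using \eqref{norms} and \eqref{sigma},
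\begin{align*}
\cN(T+\eta)&=2\langle y_\eta,y\rangle-\|y\|^2+\|y_\eta-y\|^2\\
&=2\sum_na_nM_ne^{-\lambda_n\eta}-\cN(T)-\eta\,y(T)^2+O(\eta^2)=\cN(T)-\eta\,\sigma_T(u_0)^2+O(\eta^2).\qedhere
\end{align*}
\end{proof}

\section{Internal null controllability in a thin layer}\label{internal}

\subsection{A uniform bound on the cost}

\begin{prop}\label{unif}
Let $d\ge1$. For every $\tau>0$ there is a constant $C_\tau$, independent of $\ep$, such that each $u_0\in L^2(\Omega)$ has an internal null control in time $\tau$ with $m_\ep\|h_\ep\|_{L^2}\le C_\tau\|u_0\|$.
\end{prop}

\begin{proof}
We may assume that $\tau\le1$. For $d=1$, Lemma \ref{lemmom} and \eqref{Mn} give the result with $C_\tau=e^{C/\tau}$.

Let $d\ge2$ and $z(t)=e^{-t\cA}z_0$. By duality, it suffices to prove that
\begin{equation}\label{obs}
\|z(\tau)\|^2\le C_\tau^2\,I(0,\tau),\qquad I(t_1,t_2):=m_\ep^{-2}\int_{t_1}^{t_2}\|z(t)\|^2_{L^2(\omega_\ep\times\Gamma)}dt .
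\end{equation}
Expand $z$ in eigenfunctions of $A'$, and apply the dual form of the one-dimensional result to each coefficient. As the factors $e^{-\lambda't}$, with $\lambda'$ an eigenvalue of $A'$, decrease in time, we obtain
\begin{equation}\label{full}
\|z(\tau)\|^2\le e^{C/\tau}m_\ep^{-2}\int_{\tau/2}^\tau\|z(t)\|^2_{L^2(\omega_\ep\times\Omega')}dt .
\end{equation}

We now use the spectral inequality of Buffe and Phung \cite[Theorem 1.1]{BP}, which is classical for $\alpha_i=0$. It states that, given an open interval $J\subset(0,1)$, there are $\varsigma<1$ and $C$ such that $\|f\|_{L^2(0,1)}\le Ce^{C\Lambda^\varsigma}\|f\|_{L^2(J)}$ for every combination $f$ of eigenfunctions of $A_i$ with eigenvalues at most $\Lambda$. Let $\Pi$ be the spectral projection of $A'$ on $[0,\Lambda]$. Choose a box inside $\Gamma$ and apply the inequality in one variable at a time. For some $\varsigma\in[1/2,1)$, this gives
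\begin{equation}\label{spec}
\|\Pi f\|_{L^2(\Omega')}\le Ce^{C\Lambda^\varsigma}\|\Pi f\|_{L^2(\Gamma)}.
\end{equation}
For the high frequencies, $\|(1-\Pi)z(t)\|\le e^{-\Lambda t}\|z_0\|$. Also, $\|v(\lambda_n)\|\le1$ and the Cauchy--Schwarz inequality yield, for $t\le1$,
\[
m_\ep^{-1}\|(1-\Pi)z(t)\|_{L^2(\omega_\ep\times\Omega')}\le\Big(\sum_ne^{-2\lambda_nt}\|\phi_n\|^{-2}\Big)^{1/2}e^{-\Lambda t}\|z_0\|\le e^{C/t-\Lambda t}\|z_0\| .
\]
Applying \eqref{full} and \eqref{spec} to $\Pi z=z-(1-\Pi)z$, we arrive at
\[
\|z(\tau)\|^2\le e^{C/\tau+C\Lambda^\varsigma}\big(I(0,\tau)+e^{-\Lambda\tau}\|z_0\|^2\big).
\]
Put $r=\varsigma/(1-\varsigma)\ge1$, $\Lambda=L\tau^{-r-1}$ and $L_1=C(1+L^\varsigma)$, with $L$ so large that $L\ge2^rL_1$. With $\vartheta(t)=e^{-L_1t^{-r}}$, the last inequality implies
\[
\vartheta(\tau)\|z(\tau)\|^2-\vartheta(\tau/2)\|z(0)\|^2\le I(0,\tau)\qquad(0<\tau\le1).
\]
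Set $t_j=2^{-j}\tau$. Translating in time, we get $\vartheta(t_j)\|z(t_{j-1})\|^2-\vartheta(t_{j+1})\|z(t_j)\|^2\le I(t_j,t_{j-1})$. The sum over $j\ge1$ is \eqref{obs}, with $C_\tau^2=1/\vartheta(\tau/2)$.
\end{proof}

\subsection{An approximation of the internal control of minimal norm}

Let $d=1$ and $\|u_0\|\le1$, and keep the notation of Section \ref{subg}. Thus $|M_n|+|D_n|\le Ce^{-\lambda_nT}$. The function $K^*(s):=m_\ep h_\ep^*(T-s)$ is the element of $E_T^\ep$ with moments $M$. We compare it with
\[
Y(s):=\sum_na_n\Theta(\lambda_n)e^{-\lambda_ns},\qquad s>0 .
\]
By \eqref{Theta} and \eqref{an},
\begin{equation}\label{tail}
\|Y-y\psi_\ep+y'\,\Theta'(0)\|_{L^2(T,\infty;U)}\le C\ell^4,\qquad\|Y-y\psi_\ep\|_{L^2(T,\infty;U)}\le C\ell^2 .
\end{equation}

\begin{prop}\label{key}
The function $Y$ is the limit in $L^2(0,\infty;U)$ of the finite sums $Y^j=\sum_na_n^j\Theta(\lambda_n)e^{-\lambda_ns}$. For $\ep$ small enough, independently of $u_0$,
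\begin{gather}
0\le\|y\|^2_{L^2(0,\infty)}-\|Y\|^2_{L^2(0,\infty;U)}\le Ce^{-c/\ell},\label{isom}\\
\|K^*-Y\|_{L^2(0,T;U)}\le C\ell^2.\label{approx}
\end{gather}
\end{prop}

\begin{proof}
\emph{Step 1: the Laplace transform of $Y$.} Let $\mathbb P_+$ be the orthogonal projection of $L^2(i\R;U)$ on $\HH_+$, and put
\[
F(p):=\Theta(-p)G(p)=\frac{v(-p)W(p)G(p)}{\rho(p)} .
\]
By \eqref{inner}, multiplication by $\Theta(-p)$ is an isometry from $L^2(i\R)$ into $L^2(i\R;U)$, and $(\Theta(-p)-\Theta(\lambda))/(p+\lambda)\in\HH_-$ for $\lambda>0$. Hence the Laplace transform of $Y^j$ is $\mathbb P_+(\Theta(-p)\hat y^j)$. So $Y^j$ converges in $L^2(0,\infty;U)$, its limit is $Y$ by \eqref{an}, and
\[
\hat Y=\mathbb P_+F,\qquad\|F\|_{L^2(i\R;U)}=\|y\|_{L^2(0,\infty)} .
\]

\emph{Step 2: the poles of $F$.} In the right half-plane, $F$ has at most simple poles at the points $\mu_k$. We introduce the residues $r_k$ and companion vectors $z_k$:
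\[
r_k=\frac{W(\mu_k)G(\mu_k)}{\rho'(\mu_k)}\,v(-\mu_k),\qquad z_k=\frac{W(\mu_k)G(\mu_k)}{\rho'(\mu_k)}\,\xi_kv(\mu_k).
\]
The two terms on the right of \eqref{rhoprime} have the same sign. Therefore
\[
\mu_k|\rho'(\mu_k)|\ge\|v(\mu_k)\|\,\|v(-\mu_k)\|,\qquad2\mu_k|\rho'(\mu_k)|\ge|\xi_k|\,\|v(\mu_k)\|^2 .
\]
Using Lemma \ref{lemv}(b), \eqref{W} and \eqref{decay}, we get
\[
\|r_k\|+\|z_k\|\le\frac{3\mu_kW(\mu_k)|G(\mu_k)|}{\|v(\mu_k)\|}\le C(1+\mu_k)^{(\nu+3)/2}e^{(4\pi\ell-c)\sqrt{\mu_k}} .
\]
Since $\sqrt{\mu_k}\ge k/(4\ell)$, for small $\ep$ we have $\mu_1\ge1$ and $\sum_k(\|r_k\|+\|z_k\|)\le Ce^{-c/\ell}$. Thus the functions
\[
R(p):=\sum_k\frac{r_k}{p-\mu_k}\in\HH_-,\qquad Z(s):=\sum_kz_ke^{-\mu_ks}\in L^2(0,\infty;U)
\]
have norms at most $Ce^{-c/\ell}$.

Let $B_\ep(p)=W(-p)/W(p)$, the Blaschke product with zeros $\mu_k$. By \eqref{inner}, $B_\ep F=v(-p)G(p)/W(p)$ belongs to $\HH_+$. So does $B_\ep R$, because $B_\ep/(p-\mu_k)$ is an element of $\HH_+$ of norm $(2\mu_k)^{-1/2}$. The singularities of $F-R$ are removable, so $B_\ep(F-R)$ vanishes at every $\mu_k$. Dividing by $B_\ep$, we find $F-R\in\HH_+$. Consequently
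\[
\hat Y=F-R,\qquad\|Y\|^2_{L^2(0,\infty;U)}=\|y\|^2_{L^2(0,\infty)}-\|R\|^2,
\]
which proves \eqref{isom}.

\emph{Step 3: the moments of $Y+Z$.} Let $\lambda>0$ be different from all $\mu_k$. Then $v(\lambda)\cdot F(\lambda)=W(\lambda)G(\lambda)$, and \eqref{reflect} gives
\[
v(\lambda)\cdot R(\lambda)=\sum_k\frac{v(\lambda)\cdot r_k}{\lambda-\mu_k}=\sum_k\frac{v(\lambda)\cdot z_k}{\lambda+\mu_k}=v(\lambda)\cdot\hat Z(\lambda).
\]
So $v(\lambda)\cdot(\hat Y+\hat Z)(\lambda)=W(\lambda)G(\lambda)$, and this holds for every $\lambda>0$ by continuity. In view of \eqref{Dn}, the moments of $Y+Z$ on $(0,T)$ are $M_n+\Delta_n$, where
\[
\Delta_n=(W(\lambda_n)-1)D_n-\int_T^\infty\big((Y+Z)\cdot v(\lambda_n)-y\big)e^{-\lambda_ns}ds .
\]
By \eqref{W}, $0\le W(\lambda_n)-1\le\kappa_\ep\lambda_nW(\lambda_n)\le C\ell^2\lambda_ne^{C\sqrt{\lambda_n}}$. By \eqref{tail} and Lemma \ref{lemv}, the function
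\[
(Y+Z)\cdot v(\lambda_n)-y=(Y-y\psi_\ep+Z)\cdot v(\lambda_n)+y\,\psi_\ep\cdot(v(\lambda_n)-\psi_\ep)
\]
has norm at most $C\ell^2\lambda_n$ in $L^2(T,\infty)$. Hence $|\Delta_n|\le C\ell^2e^{-\lambda_nT/2}$ and $[\Delta]\le C\ell^2$.

Let $\tilde Z$ be the projection of $Z|_{(0,T)}$ on $E_T^\ep$. By Step 1, $Y+\tilde Z-K^*$ belongs to $E_T^\ep$, and its moments are $\Delta_n$. Lemma \ref{lemmom} bounds its norm by $C\ell^2$. As $\|\tilde Z\|\le Ce^{-c/\ell}$, \eqref{approx} follows.
\end{proof}

\section{Proof of the main results}\label{proofs}

\begin{proof}[Proof of Theorem \ref{main}(a) and of Theorem \ref{cube}]
Let $d\ge1$ and fix $\theta<(1-\nu)/2$.

\emph{Step 1: weak limits.} By Proposition \ref{unif}, the internal null controls form a nonempty closed affine space. Hence $h_\ep^*$ exists, is unique and depends linearly on $u_0$. Comparison with a control acting only during $(T/2,T)$ gives
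\begin{equation}\label{compact}
m_\ep\|h_\ep^*\|\le C\|e^{-T\cA/2}u_0\| .
\end{equation}
The functions $g_\ep:=m_\ep h_\ep^*\cdot\psi_\ep$ satisfy the same bound. By Lemma \ref{lemv}(c), $m_\ep h_\ep^*\cdot v(\lambda_n)-g_\ep\to0$ in $L^2(0,T;H')$ for each $n$. Passing to the limit in \eqref{modes} at $t=T$, we see that every weak limit point of $g_\ep$ as $\ep\to0$ is a boundary null control. Therefore $g^*$ exists, is unique and linear in $u_0$, and is also bounded by the right-hand side of \eqref{compact}.

\emph{Step 2: approximation of a given control.} Let $g$ be a boundary null control, with state $u$. For $\eta\in(0,T)$, set $g^\eta(t)=g(t+\eta)$ if $t<T-\eta$, and $g^\eta(t)=0$ otherwise. Let $u^\eta$ and $u_\ep^\eta$ be the states starting from $u_0$, with the boundary control $g^\eta$ and the internal control $m_\ep^{-1}g^\eta\psi_\ep$, respectively. Since $g^\eta$ drives $u(\eta)$ to zero, $u^\eta(T)=e^{-T\cA}(u_0-u(\eta))$. Both controls vanish after time $T-\eta$, so
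\begin{equation}\label{error}
u_\ep^\eta(T)=e^{-T\cA}\big(u_0-u(\eta)\big)+e^{-\eta\cA}\big((u_\ep^\eta-u^\eta)(T-\eta)\big).
\end{equation}

If $w\in X^{\theta-1/2}$ and $0<\tau\le T$, there is an internal control $h$ that leads from $0$ to $-e^{-\tau\cA}w$ at time $T$, with $m_\ep\|h\|\le C'_\tau\|w\|_{X^{\theta-1/2}}$ and $C_\tau'$ independent of $\ep$. Indeed, apply Proposition \ref{unif} on $(T-\tau/2,T)$ to the datum $e^{-\tau\cA/2}w\in L^2$. Cancelling both terms of \eqref{error} in this way, we obtain a null control $h_\ep^\eta$ for $u_0$ with
\[
\|m_\ep h_\ep^\eta-g\psi_\ep\|\le\|g^\eta-g\|+C'_T\|u_0-u(\eta)\|_{X^{\theta-1/2}}+C'_\eta\|u_\ep^\eta-u^\eta\|_{\cX^\theta}.
\]
By Lemma \ref{stab}, the last term tends to zero as $\ep\to0$, for fixed $\eta$. The other two terms do not depend on $\ep$ and tend to zero with $\eta$. Hence the null control $h_\ep$ closest to $m_\ep^{-1}g\psi_\ep$ satisfies \eqref{conv}. The remaining convergences in (a) follow from Lemma \ref{stab}, and $\nu<1$ exactly when $b=1$ or $\alpha<3/2$.

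\emph{Step 3: the controls of minimal norm.} Step 2 with $g=g^*$ gives $\limsup m_\ep\|h_\ep^*\|\le\|g^*\|$. On the other hand,
\[
m_\ep^2\|h_\ep^*\|^2=\|g_\ep\|^2+\|m_\ep h_\ep^*-g_\ep\psi_\ep\|^2 .
\]
Every weak limit point of $g_\ep$ is thus a null control of norm at most $\|g^*\|$, and so equals $g^*$. It follows that $g_\ep\to g^*$ strongly and that $\|m_\ep h_\ep^*-g^*\psi_\ep\|\to0$.

By linearity, this convergence is uniform on the unit ball of any finite-dimensional space of data. Moreover, $\|m_\ep h_\ep^*-g^*\psi_\ep\|\le C\|e^{-T\cA/2}u_0\|$ by Step 1. Splitting $u_0$ into finitely many eigenmodes of $\cA$ and a remainder gives uniformity on the unit ball of $L^2(\Omega)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b) and (c)]
The assertions on $\sigma_T$ and $\cN'$ are Lemma \ref{deriv}. By homogeneity we may assume $\|u_0\|=1$, and we write $\sigma=\sigma_T(u_0)$. The scalar products with $Y$ below are computed term by term. This is justified by the convergence $Y^j\to Y$, the bounds \eqref{an} and the exponential decay of $M_n$ and $D_n$.

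We begin with \eqref{rate}. By \eqref{norms}, \eqref{Theta} and \eqref{sigma},
\[
\int_0^\infty Y\cdot y\psi_\ep\,ds=\sum_na_nD_n\,\Theta(\lambda_n)\cdot\psi_\ep=\|y\|^2_{L^2(0,\infty)}-\tfrac12\gamma_\ep\sigma^2+O(\ell^4).
\]
Together with \eqref{isom}, this gives $\|Y-y\psi_\ep\|^2_{L^2(0,\infty;U)}=\gamma_\ep\sigma^2+O(\ell^4)$. The interval $(T,\infty)$ contributes $O(\ell^4)$, by \eqref{tail}. Using Lemma \ref{const} and the inequality $|\sqrt{s}-\sqrt{t}|\le\sqrt{|s-t|}$, we get
\[
\|Y-y\psi_\ep\|_{L^2(0,T;U)}=\sqrt{\kappa+\beta}\,|\sigma|\,\ell+O(\ell^2).
\]
By \eqref{approx} we may replace $Y$ with $K^*$, which is \eqref{rate}.

We turn to \eqref{cost}. From \eqref{tail} and \eqref{Theta},
\[
\|Y\|^2_{L^2(T,\infty;U)}=\|y\|^2_{L^2(T,\infty)}+2\gamma_\ep\int_T^\infty yy'\,ds+O(\ell^4)=\|y\|^2_{L^2(T,\infty)}-\gamma_\ep y(T)^2+O(\ell^4).
\]
Thus \eqref{isom} implies $\|Y\|^2_{L^2(0,T;U)}=\cN(T)+\gamma_\ep y(T)^2+O(\ell^4)$. Next, $K^*$ has moments $M_n$, so \eqref{W}, \eqref{norms} and \eqref{sigma} give
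\[
\int_0^TK^*\cdot Y\,ds=\sum_n\frac{a_nM_n}{W(\lambda_n)}=\cN(T)-\tfrac12\kappa_\ep\big(\sigma^2-y(T)^2\big)+O(\ell^4).
\]
Finally, computing in $L^2(0,T;U)$ and using \eqref{approx},
\[
\|K^*\|^2=2\langle K^*,Y\rangle-\|Y\|^2+\|K^*-Y\|^2=\cN(T)-\kappa_\ep\sigma^2-\beta_\ep y(T)^2+O(\ell^4).
\]
Since $y(T)=g^*(0)$ and $\sigma^2=-\cN'(T)$, Lemma \ref{const} yields \eqref{cost}.
\end{proof}

\section{Further comments and open questions}\label{open}

\subsection{The rate in higher dimension}

Theorem \ref{cube} gives no rate. When $\Gamma$ is only part of the face, the tangential modes are coupled, and the scalar factorization of Section \ref{pre} no longer describes the problem. We do not know whether the error is still of order $\ell_\ep$.

\subsection{The state space at a strongly degenerate endpoint}

For $b=0$ and $\alpha\ge3/2$, we obtain convergence of the states only in spaces of negative order. This reflects the limit problem: the stationary solution with unit flux, $\int_x^1s^{-\alpha}ds$, is not square integrable in that range. Formulas \eqref{rate} and \eqref{cost} are not affected.

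\subsection{Other diffusion coefficients}

The algebraic part of Lemma \ref{zeros} uses only Green's formula. The special form of the coefficient $x^\alpha$ enters the one-dimensional proof through \eqref{gap} and Lemmas \ref{lemv} and \ref{const}. It would be interesting to know for which degenerate coefficients $a(x)$ an expansion like \eqref{cost} holds.

\appendix
\section{Appendix: proof of Lemma \ref{const}}\label{app}

Recall that $\beta_\ep=\int_{\omega_\ep}\psi w_1\,dx\big/\int_{\omega_\ep}\psi^2dx$. By \eqref{green}, the $\mu_k$ are the numbers $\mu>0$ for which $\phi(\cdot,\mu)$ and $\phi(\cdot,-\mu)$ have proportional Cauchy data at $x_\ep$. We use the variable $r=|\int_b^xs^{-\alpha/2}ds|$, which maps $\omega_\ep$ onto $(0,\ell)$.

\emph{The case $b=0$.} By \eqref{bessel}, $\phi(\cdot,\mu)$ and $\phi(\cdot,-\mu)$ are multiples of $x^{(1-\alpha)/2}J_\nu(\sqrt\mu\,r)$ and $x^{(1-\alpha)/2}I_\nu(\sqrt\mu\,r)$. Hence $\mu_k=(\zeta_k/\ell)^2$ and $\kappa_\ep=\kappa\ell^2$. Moreover, $w_1=\psi r^2/(4(\nu+1))$, and $\psi^2dx$ is a constant multiple of $r^{2\nu+1}dr$. Therefore
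\[
\beta_\ep=\frac1{4(\nu+1)}\cdot\frac{2\nu+2}{2\nu+4}\,\ell^2=\beta\ell^2 .
\]

\emph{The case $b=1$.} The function $f(r,p)=x^{\alpha/4}\phi(x,p)$ satisfies $f^2\,|dr|=\phi^2\,|dx|$ and
\[
\mathcal Lf:=-f_{rr}+Vf=pf,\qquad f(0)=0,\quad f_r(0)=1 .
\]
Here $V=x^{-\alpha/4}(x^{\alpha/4})_{rr}$ is smooth on $[0,\ell_{1/2}]$ and independent of $\ep$. Writing $f=f_0-pf_1+\cdots$, we find $f_0=r+O(r^3)$ and $f_1=r^3/6+O(r^5)$. So
\[
\beta_\ep=\frac{\int_0^\ell f_0f_1\,dr}{\int_0^\ell f_0^2\,dr}=\frac{\ell^2}{10}+O(\ell^4),
\]
as required for $\nu=1/2$.

To locate the $\mu_k$, consider in $L^2(0,\ell)$ the closed quadratic form $\|\mathcal Lw\|^2$ with domain
\[
\mathcal D=\{w\in H^2(0,\ell):w(0)=w(\ell)=w'(\ell)=0\}.
\]
Its spectrum is discrete, and positive by uniqueness for the Cauchy problem at $\ell$. Its eigenfunctions with eigenvalue $\mu^2$, $\mu>0$, are the nonzero $w\in\mathcal D$ with $\mathcal L^2w=\mu^2w$ and $(\mathcal Lw)(0)=0$. For such $w$, the functions $(\mathcal L\pm\mu)w$ are multiples of $f(\cdot,\pm\mu)$. Thus the eigenfunctions are exactly the nonzero combinations of $f(\cdot,\mu)$ and $f(\cdot,-\mu)$ with zero Cauchy data at $\ell$. It follows that the eigenvalues are simple and equal to $\mu_k^2$. By the min--max principle,
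\[
\mu_k=\min_{\substack{\mathcal S\subset\mathcal D\\ \dim\mathcal S=k}}\ \max_{0\ne w\in\mathcal S}\frac{\|\mathcal Lw\|}{\|w\|}.
\]
The same reasoning with $V=0$ produces the numbers $(\zeta_k/\ell)^2$, where $\tan\zeta_k=\tanh\zeta_k$; these $\zeta_k$ are the positive zeros of $J_{1/2}I_{1/2}'-J_{1/2}'I_{1/2}$. Hence $|\mu_k-(\zeta_k/\ell)^2|\le\|V\|_\infty$. Both numbers are at least $ck^2/\ell^2$, so
\[
\Big|\frac1{\mu_k}-\frac{\ell^2}{\zeta_k^2}\Big|\le\frac{C\ell^4}{k^4}.
\]
Summing over $k$ gives $\kappa_\ep=\kappa\ell^2+O(\ell^4)$.\qed

\end{document}
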